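# The Long-Run Value of Observer-Aware Planning Exists and Is Computable for Almost Every Bayesian Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that is watched for a long time must plan for an observer who never forgets. We study Observer-Aware MDPs (OAMDPs) with a Bayesian observer as the planning horizon grows. For every finite environment, any finite number of types, every Lipschitz belief-dependent reward, and Lebesgue-almost every observer with positive likelihoods, we prove that the optimal reward per step converges. One algorithm approximates the limit to any precision on all these instances. The same holds as the discount factor tends to one, although the two limits can differ. In communicating environments, the convergence rate and the running time in $1/\varepsilon$ are polynomial, with exponents that depend on the instance. The proof shows that a policy for one long horizon can be stretched or compressed to any other, even when the agent cannot fully control the observer's belief.

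## 1 INTRODUCTION

Many agents are watched for a long time. Consider a robot that patrols a museum day after day. It wants visitors to conclude that it is a competent guard, but not to learn which of two galleries it protects. Every turn it takes adds to the evidence. The evidence against "the robot moves at random" may grow without bound, while the evidence for the two galleries must stay balanced to within a few observations. How well can such an agent do in the long run, and can this be computed?

Miura and Zilberstein (2021) introduced OAMDPs to unify legible (e.g. Dragan et al., 2013), deceptive (e.g. Masters and Sardina, 2017), and other observer-aware behaviors. They proved that planning for a Bayesian observer over a polynomial horizon is PSPACE-complete, and called for approximation algorithms that use the structure of the model. Later algorithms use belief grids (Miura et al., 2024) or heuristic search (Lepers et al., 2025). These works leave open whether the optimal reward per step even has a limit as the horizon grows.

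In this paper, we answer both questions for almost every observer. Throughout, the model is finite, likelihoods are positive, and the reward is Lipschitz in the belief. We define *regular* OAMDPs and show that almost every observer yields one (Section 3, Theorem 1). We explain why long-run results for POMDPs do not apply (Section 4). We then show that a relaxed model, in which the agent can pay to edit the observer's belief, is nearly scale invariant (Section 5, Theorem 2).

Our main results concern regular OAMDPs (Section 6). Any policy for one long horizon can be converted, with little loss, into a policy for any other (Theorem 3). The optimal reward per step over $H$ steps therefore converges. The error is $e^{-\Omega(\sqrt{\log H})}$ in general and $H^{-\Omega(1)}$ in communicating environments, with instance-dependent constants (Theorem 4). Finally, we give an algorithm that approximates the limit (Section 7, Theorem 5).

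These results need no convexity of the reward and allow irreversible actions. They do not cover the null set of irregular observers. That set includes natural models with exact coincidences, such as two types that predict identical behavior in a region where the agent can stay forever.

## 2 BACKGROUND

**MDP** The environment has finite sets $S$ of states and $A$ of actions, with $|A|\ge2$, a transition function $T$, and an initial state. An *edge* is a triple $(s,a,s')$ with $T(s,a,s')>0$. A *terminal* state is absorbing under every action and gives a constant reward. Policies may be randomized and history-dependent. The letters $C$ and $c$ denote positive constants that depend only on the instance and may change from line to line.

**End Components** An end component is a set of state-action pairs whose edges stay among its states and connect them strongly (de Alfaro, 1997). We call a maximal one a *component*. Inside a component, the agent can *walk* to any state in bounded expected time. The MDP is *communicating* if all pairs form one component. A step whose pair is in no component is a *crossing*. A maximal stretch of steps without a crossing is a *sojourn*, and it lies in one component.

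An *occupation measure* is a distribution $\mu$ on pairs with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)T(s,a,s')$ for all $s'$. These measures are supported on components. They form a polytope whose vertices come from recurrent classes of deterministic stationary policies (Puterman, 1994). If $f(s,a)$ has nonpositive mean under all of them, linear programming duality gives a function $h$ with

$$f(s,a)+\textstyle\sum_{s'}T(s,a,s')h(s')-h(s)\le0. \tag{1}$$

The same holds within one component.

Taking $f$ to be the indicator of a crossing shows that, from any state and under any policy, the expected number of crossings is at most $C$. By repeated use of Markov's inequality, more than $C\log(1/\varepsilon)$ crossings occur with probability at most $\varepsilon$, for $\varepsilon<1/2$.

**OAMDP** In an OAMDP$_{BU}$ (Miura and Zilberstein, 2021), the observer has a prior $b_0$ on a finite set $\Theta$ of types. It applies Bayes' rule with likelihoods

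$$\hat{Pr}(s',a|\theta,s)=\hat\pi(s,a|\theta)\,\hat T(s,a,s'|\theta).$$

We assume that the prior and the likelihoods of all edges are positive. The *evidence* of an edge is the vector $w(s,a,s')=(\log\hat{Pr}(s',a|\theta,s))_{\theta\in\Theta}$. The belief $b_t$ is then the softmax of the *log-belief*

$$x_t=\log b_0+\textstyle\sum_{i<t}w(s_i,a_i,s_{i+1}).$$

We write $\|\cdot\|$ for the maximum norm and fix an integer $W\ge1$ with $\|w(e)\|\le W$ for every edge $e$. The reward $R(s,a,b)$ lies in $[0,1]$ and is $\kappa$-Lipschitz in $b$ for the $\ell_1$ norm.

Let $G_\pi(t)=\mathbb E_\pi\sum_{0\le i<t}R(s_i,a_i,b_i)$. The normalized finite-horizon and discounted values are

$$v_H=\max_\pi\frac{G_\pi(H)}{H},\qquad \tilde v_H=\sup_\pi\,(1-\gamma)\,\mathbb E_\pi\sum_{i\ge0}\gamma^iR(s_i,a_i,b_i),\quad\gamma=e^{-1/H}.$$

By the *long-run values* we mean their limits as $H\to\infty$.

## 3 REGULAR OAMDP

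Over $H$ steps, the log-belief can travel a distance of order $H$. The reward, however, responds to differences of order one among the leading types. We therefore need to know which sets of types the agent can keep tied.

### 3.1 TIES IN OAMDP

Let $I\subseteq\Theta$ be nonempty. The *depth* of $\theta$ in $I$ at $x$ is $\max_{\theta'\in I}x_{\theta'}-x_\theta$. The *spread* $\sigma_I(x)$ is the largest depth of a member of $I$. Fix $\theta_I\in I$ and let $P_Ix=(x_\theta-x_{\theta_I})_{\theta\in I\setminus\{\theta_I\}}$.

A *circulation* in a component $E$ is a real vector $\phi$ on its edges, with entries of either sign, whose inflow equals its outflow at every state. Its evidence is $w(\phi)=\sum_e\phi(e)w(e)$. We identify an occupation measure $\mu$ with the circulation $\mu(s,a)T(s,a,s')$. The *drift polytope* is

$$D(E,I)=\{P_Iw(\mu):\mu\text{ is an occupation measure on }E\}\subseteq\mathbb R^{|I|-1}.$$

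**Definition.** Let $|I|\ge2$.

- $I$ is *fleeting* in $E$ if $0\notin D(E,I)$.
- $I$ is *steerable* in $E$ if $0$ is interior to $D(E,I)$ and the following holds for some $C$. For every $\eta\in(0,1/2)$, each point of the Euclidean unit ball is within $\eta$ of $P_Iw(\phi)$ for an integer circulation $\phi$ with $\|\phi\|\le\eta^{-C}$.

Singletons count as steerable. An OAMDP$_{BU}$ is *regular* if, in each component other than a terminal state, every nonempty $I$ is fleeting or steerable.

Intuitively, a fleeting tie must break, whatever the agent does. A steerable tie can be maintained and finely adjusted, though doing so may disturb the other types.

### 3.2 ALMOST EVERY OBSERVER IS REGULAR

We use a theorem of Kleinbock and Margulis (1998). Let $\zeta_1,\dots,\zeta_d$ be real analytic on a ball, with $1,\zeta_1,\dots,\zeta_d$ linearly independent over $\mathbb R$. Then at almost every point there is $c>0$ such that

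$$\operatorname{dist}(j\cdot\zeta,\mathbb Z)\ge c\|j\|^{-d-1}\quad\text{for all nonzero }j\in\mathbb Z^d. \tag{2}$$

**Theorem 1.** *Fix $S,A,T,\Theta$, and any $\hat T$ that is positive on edges. The OAMDP$_{BU}$ is regular for Lebesgue-almost every $\hat\pi$.*

*Proof.* We first show that no nonzero polynomial vanishes on $\{u\in\mathbb R^m:\sum_ie^{u_i}=1\}$ when $m\ge2$. For $m=2$, divide such a polynomial $Q$ by a power of $u_2$ so that $Q(u_1,0)\not\equiv0$. As $u_1\to-\infty$ along the curve, $u_2$ is exponentially small. Hence $Q(u_1,0)\to0$, which is impossible. For $m>2$, letting $u_m\to-\infty$ shows that the leading coefficient in $u_m$ vanishes on the corresponding set in $\mathbb R^{m-1}$, and induction applies.

Apply this to one simplex at a time. A nonzero polynomial in the numbers $\log\hat\pi(s,a|\theta)$ is then a nonzero analytic function of $\hat\pi$, so it vanishes only on a null set.

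Fix $E$ and $I$, and let $d=|I|-1\ge1$. Call circulations *independent* if their marginals on $S\times A$ are linearly independent. For independent $\phi_i$, the tuple of images $P_Iw(\phi_i)$ is a surjective affine function of the numbers $\log\hat\pi$, viewed as free variables. Thus any nonzero polynomial in these images vanishes only on a null set.

Suppose $0$ is on the boundary of $D(E,I)$. By Carathéodory's theorem in a supporting hyperplane, $0$ is a convex combination of at most $d$ affinely independent images of vertices of the occupation polytope. These vertices are affinely independent and have mass one, so they are independent. The Gram determinant of their images vanishes. There are finitely many choices of vertices, so this case occurs only on a null set.

Suppose next that $0$ is interior for some observer. Then the occupation polytope has dimension at least $d$, and its linear span has dimension at least $d+1$. Integer circulations span all circulations. We can therefore fix independent integer circulations $\phi_0,\dots,\phi_d$, the same for all observers, with images $u_0,\dots,u_d$.

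The maximal minors $\Delta_0,\dots,\Delta_d$ of a $d\times(d+1)$ matrix are linearly independent polynomials. Hence those of $(u_0,\dots,u_d)$ are linearly independent analytic functions of $\hat\pi$ on every ball. Off the null set $\Delta_0=0$, we have $u_0=\sum_{i\ge1}\zeta_iu_i$ with $\zeta_i=\pm\Delta_i/\Delta_0$. So (2) holds almost everywhere.

By (2) and the Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997), the first $t$ multiples of $\zeta$ have discrepancy at most $C(1/J+J^{2d+1}/t)$ modulo $\mathbb Z^d$, for every integer $J\ge1$. They are therefore $c\eta$-dense for $t=\eta^{-C}$. Integer combinations of $\phi_0,\dots,\phi_d$ with coefficients $O(t)$ now show that $I$ is steerable. □

By Fubini's theorem, almost every table $\hat{Pr}$ is regular. So is the observer of Baker et al. (2009), with $\hat\pi\propto\exp(\beta Q^*)$, $\beta>0$ and discounted $Q^*$, for almost every choice of type-specific reward tables. Indeed, the map from a reward table to $Q^*$ is a bi-Lipschitz bijection, and softmax pulls null sets back to null sets.

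## 4 RELATIONSHIP TO POMDP

In a finite POMDP, the two long-run values exist and agree, and one policy is nearly optimal for all long horizons (Rosenberg et al., 2002). OAMDPs behave differently, as an adaptation of an example of Lehrer and Sorin (1992) shows.

**Proposition 1.** *There is a regular OAMDP$_{BU}$ with $v_H\to1/2$ and $\tilde v_H\to1/4$, in which $G_\pi(H)/H\to0$ for every fixed policy $\pi$.*

*Proof.* The agent starts in $s_1$ and can stay or move to $s_2$, which it never leaves. Edges out of $s_1$ have likelihoods $1/4$ and $1/8$ under types $\theta_1$ and $\theta_2$. Edges out of $s_2$ have the reverse likelihoods. The remaining mass is on transitions that never occur. The drifts are $\pm\log2$, so the instance is regular.

The reward is $0$ in $s_1$ and $b(\theta_1)$ in $s_2$. Up to a bounded total error, moving at time $t$ earns $1$ at each step of $[t,2t]$ and nothing otherwise. The limits are thus $\max_z\min(z,1-z)=1/2$ and $\max_z(e^{-z}-e^{-2z})=1/4$. Every run has finite total reward, so dominated convergence gives the last claim. □

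If the agent instead starts in $s_2$, the long-run values jump from $0$ to $1$ as the likelihood ratio there passes through one. An algorithm that reads only approximations of the likelihoods must therefore exclude some observers.

No algorithm approximates the long-run value of every POMDP (Madani et al., 2003). That is a worst-case statement and ours holds almost everywhere, so we do not claim a formal separation. Recent positive results assume a Doeblin condition (Chatterjee et al., 2026) or occasional revelation of the state (Asadi et al., 2026). Both reset the belief, whereas our observer never discards evidence.

The belief update is also a multiplicative-weights update. Deng et al. (2019) describe optimal long-run play against mean-based learners by a continuous control problem, and Assos et al. (2025) prove hardness results. Their games have no environment state or random transitions.

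The closest techniques come from homogenization. Burago (1992) and Tran and Yu (2021) compare point-to-point costs at two scales by cutting and reassembling paths, and Section 5 borrows this idea. Achdou and Le Bris (2024) study control problems with defects along lower-dimensional sets, which play the role of our ties. Those problems are deterministic and controllable. Here the dynamics are random, and the agent may be unable to undo what the observer has learned.

## 5 OAMDP WITH EDITS

We first study a relaxed model, which needs no regularity. In this section, constants depend only on $|\Theta|$, $W$, and $\kappa$.

**Definition.** Fix a component $E$ and a nonempty $I\subseteq\Theta$. Let $b^I(x)$ be the softmax of $x$ over $I$, extended by zero. In configuration $(s,x)$, there are two kinds of *moves*:

- A *step* takes an action $a$ with $(s,a)\in E$, earns $R(s,a,b^I(x))$, and leads to $(s',x+w(s,a,s'))$ with $s'\sim T(s,a,\cdot)$.
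- An *edit* costs $1$ and leads to any chosen $(s',x')$ with $s'$ in $E$ and $\|x'-x\|\le1$.

A *task* $q=(x,y,\ell)$, with $x,y\in\mathbb R^\Theta$ and $\ell\ge0$, asks to go from $x$ to $y$ using exactly $\lfloor\ell\rfloor$ steps. Its size is $|q|=1+\ell+\|x-y\|$, and $\lambda q=(\lambda x,\lambda y,\lambda\ell)$. Let $F_I(s,q)$ be the best expected payoff, rewards minus costs, from state $s$. Let $F_I(q)=\min_sF_I(s,q)$.

Backward induction gives strategies that are optimal from every configuration. The maxima are attained because the values are upper semicontinuous in $x$ and only boundedly many consecutive edits can be worthwhile.

Let $\Psi$ be the payoff so far plus the optimal value of the remaining task. An edit cannot increase $\Psi$. A step changes it by a predictable nonpositive amount plus a mean-zero *noise term*. This term is at most $2W$ in absolute value, because $2W$ edits convert any outcome of the step into any other. Under an optimal strategy, only the noise terms change $\Psi$.

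**Lemma 1.** *Let $q=(x,y,\ell)$ and $q'=(x',y',\ell')$.*

*(a) $|F_I(s,q)-F_I(s',q')|\le C(1+\|x-x'\|+\|y-y'\|+|\ell-\ell'|)$. In particular, $|F_I(q)|\le C|q|$.*

*(b) $F_I(x,z,\ell+\ell')\ge F_I(x,y,\ell)+F_I(y,z,\ell')-C$.*

*(c) $F_I(x+u,y+u,\ell)=F_I(q)$ if $u$ is constant on $I$.*

*(d) An optimal strategy makes at most $5W|q|$ moves on every run.*

*(e) If $\theta\in I$ has depth at least $11W^2|q|$ in $I$ at $x$, then $|F_I(q)-F_{I\setminus\{\theta\}}(q)|\le\kappa$.*

*Proof.* For (a), edits adjust the state and the endpoints. To add a step, append one and undo it with $W$ edits. To remove the last step, reproduce a privately sampled outcome with $W$ edits. Concatenation gives (b), with (a) absorbing the rounding. Part (c) holds because $b^I(x+u)=b^I(x)$.

For (d), taking arbitrary steps and then editing shows that $F_I(s,q)\ge-(1+\|x-y\|+W\ell)$. Every run of an optimal strategy has payoff at least $F_I(s,q)-2W\ell$ and reward at most $\ell$. It therefore has at most $1+\|x-y\|+(3W+1)\ell$ edits.

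For (e), a move changes a depth by at most $2W$. By (d), the depth of $\theta$ stays at least $|q|$ under the optimal strategy of either model. On such a run, the rewards of the two models differ in total by at most $2\kappa|q|e^{-|q|}\le\kappa$. □

Each contiguous segment of a run defines a task through its endpoints and its number of steps. The next lemma says that what a run achieves by luck can nearly be achieved on purpose, in the spirit of the blowing-up lemma (Ahlswede et al., 1976). It lets us cut runs at times that are not stopping times.

**Lemma 2.** *Consider any strategy that makes at most $n\ge2$ moves, possibly randomizing or stopping early. With probability at least $1-n^{-2}$, every segment, with task $q'=(x',y',\ell')$ and realized payoff $g'$, satisfies*

$$g'\le F_I(q')+C\sqrt{(\ell'+1)\log n}.$$

*Proof.* Fix a starting move, an integer $\ell'\le n$, and $z\in\mathbb Z^\Theta$ with $\|z\|\le Wn+1$. Condition on the past, and let $x'$ be the current log-belief. Follow $\Psi$ for the task $(x',x'+z,\ell')$ as long as at most $\ell'$ steps have been taken. By Azuma's inequality, its noise terms sum to more than $C\sqrt{\ell'\log n}$ with probability at most $n^{-C^2/(8W^2)}$.

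There are at most $(n+1)^2(2Wn+3)^{|\Theta|}$ choices, so a union bound applies for large $C$. For a given segment, take $z$ nearest to $y'-x'$. At the end of the segment, $\Psi\ge g'-1$. At its start, $\Psi\le F_I(q')+C$ by Lemma 1(a). □

**Lemma 3.** *Let $k=|I|$ and $\alpha=1/(2k+3)$. For every task $q$ and every $\lambda\in[1/2,2]$,*

$$F_I(\lambda q)\ge\lambda F_I(q)-C|q|^{1-\alpha}.$$

*Proof.* We use induction on $k$. Away from a tie of all of $I$, one type can be dropped. Near such a tie, the run forms loops that can be repeated or deleted.

Let $n=|q|$. By Lemma 1(a), we may assume that $n$ is large. By Lemma 1(d), Lemma 2, and Chebyshev's inequality for $\Psi$, an optimal strategy has a run that satisfies the bound of Lemma 2 and has payoff at least $F_I(q)-4W\sqrt n$. Fix such a run.

*Cutting the run.* Divide it into *cells* of $h=\lceil n^{1-2\alpha}\rceil$ moves, and divide the cells into groups of $\lceil n^\alpha\rceil$. The last cell and group may be shorter. Call an endpoint of a cell *near* if its spread $\sigma_I$ is at most $134W^3h$. In each group, merge the cells between the first and last near endpoints into one *loop*. Every other cell has an endpoint that is not near, and we call it *far*.

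There are at most $Cn^{2\alpha}$ pieces. At most $Cn^\alpha$ are loops, each with at most $4n^{1-\alpha}$ moves. By Lemma 2, the Cauchy–Schwarz inequality, and $\alpha<1/4$,

$$\sum_{\text{pieces }q'}F_I(q')\ \ge\ F_I(q)-C\sqrt{n^{1+2\alpha}\log n}\ \ge\ F_I(q)-Cn^{1-\alpha}. \tag{3}$$

*Far cells.* There are none when $k=1$, so the base case needs no induction hypothesis. Otherwise, let $q'$ be a far cell. Then $|q'|\le3Wh$ and $|\lambda q'|\le6Wh$, and some $\theta\in I$ has depth at least $132W^3h$ at the start of $q'$. Lemma 1(e) lets us drop $\theta$ in both $q'$ and $\lambda q'$. By induction,

$$F_I(\lambda q')\ge\lambda F_I(q')-Ch^{1-1/(2k+1)}. \tag{4}$$

Since $(1-2\alpha)/(2k+1)=\alpha$, these errors sum to at most $Cn^{1-\alpha}$.

*Loops.* Let $\bar x$ be $x$ with every coordinate in $I$ replaced by $x_{\theta_I}$, so that $\|x-\bar x\|\le\sigma_I(x)$. For the $i$-th loop $q_i=(x_i,y_i,\ell_i)$, put $z_i=\bar y_i-\bar x_i$ and $f_i=F_I(0,z_i,\ell_i)$. Lemma 1(a,c) gives $|f_i-F_I(q_i)|\le Ch$.

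Consider the polytope of vectors $\nu$ with entries in $[0,2]$ such that $\sum_i(\nu_i-\lambda)(z_i,\ell_i,f_i)=0$. It contains the constant vector $\lambda$. A vertex has at most $|\Theta|+2$ entries outside $\{0,2\}$, as in the Shapley–Folkman lemma. Rounding these gives $\nu_i\in\{0,2\}$ with

$$\Big\|\sum_i(\nu_i-\lambda)(z_i,\ell_i,f_i)\Big\|\le Cn^{1-\alpha}. \tag{5}$$

*Reassembly.* Replace each endpoint $x'$ of a piece by $\lambda x'+u$, where $u$ is the sum of $(\nu_i-\lambda)z_i$ over the loops already completed. Every such $u$ is constant on $I$. Multiply the number of steps by $\lambda$ in far cells and by $\nu_i$ in loop $i$.

A far cell $q'$ becomes a translate of $\lambda q'$, with value $F_I(\lambda q')$. Loop $i$ becomes a task whose endpoints are within $Ch$ of $u'$ and $u'+\nu_iz_i$, where $u'=\lambda\bar x_i+u$ is constant on $I$. By Lemma 1(a–c), its value is at least $\nu_if_i-Ch$. The errors $Ch$ sum over the loops to at most $Cn^{1-\alpha}$.

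The new tasks form a chain that starts where $\lambda q$ starts. By (5), its endpoint and total length are within $Cn^{1-\alpha}$ of those of $\lambda q$. Lemma 1(a,b), (4), and (5) give $F_I(\lambda q)\ge\lambda\sum_{q'}F_I(q')-Cn^{1-\alpha}$. Now apply (3). □

**Theorem 2.** *For every task $q$, every $n\ge|q|$, and every $N\ge1$,*

$$\left|\frac{F_\Theta((N/n)q)}{N}-\frac{F_\Theta(q)}{n}\right|\le C\min(n,N)^{-1/(2|\Theta|+3)}.$$

*Proof.* For $t\ge1$, let $f(t)=F_\Theta((t/n)q)/t$. This task has size at most $2t$. Lemma 3, applied in both directions, gives $|f(t')-f(t)|\le Ct^{-1/(2|\Theta|+3)}$ for $t'\in[t,2t]$. Sum over the doublings between $n$ and $N$. □

## 6 THE LONG-RUN VALUE OF OAMDP$_{BU}$

A real agent has no edits. We show that it can imitate them on a steerable set of types, and that it can afford to ignore the times when a fleeting set is tied.

**Lemma 4.** *Let $I$ be steerable in $E$ and $\eta\in(0,1/2)$. From any $(s,x)$ and for any target $(s',x')$, with $s,s'$ in $E$, the agent can reach state $s'$ with $\sigma_I(x_t-x')\le\eta$ without leaving $E$. The expected time is at most $C\sigma_I(x-x')+L(\eta)$, where $1\le L(\eta)\le\eta^{-C}$.*

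*Proof.* For $|I|=1$, the agent just walks. Otherwise, let $z=P_I(x_t-x')$ and write $|z|$ for its Euclidean norm.

*Approaching the target.* The drift polytope contains a ball of some radius $r>0$ about $0$. For any unit vector $u$, some recurrent class of a stationary policy thus has drift at most $-r$ along $u$. Walk to this class and follow the policy, for $m$ steps in total. For a large constant $m$, the change $\Delta$ in $z$ satisfies $\mathbb E[u\cdot\Delta]\le-rm+C\le-2$. With $u=z/|z|$,

$$|z+\Delta|\le|z|+u\cdot\Delta+|\Delta|^2/(2|z|).$$

Each round therefore reduces $|z|$ by at least $1$ in expectation while $|z|$ exceeds a constant $r_0$. The agent reaches $|z|\le r_0$ in expected time at most $m|z|$.

*Hitting the target.* There is an occupation measure $\mu$ that is positive on all edges of $E$ and has $P_Iw(\mu)=0$. To obtain it, mix the measure of the uniform policy on $E$ with one whose drift points the opposite way.

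For a large $t_0$, take an integer circulation within $C$ of $t_0\mu$, and add a simple path from the current state to $s'$. Its projected evidence is within $C$ of $-z$. By steerability at precision $\eta/C$, adding an integer circulation of norm at most $\eta^{-C}$ reduces this error to $\eta/2$. For a suitable $t_0\le\eta^{-C}$, we obtain a positive integer flow $\phi$ to $s'$ with $\|\phi-t_0\mu\|\le\sqrt{t_0}$. Any path from the current state with edge counts $\phi$ reaches the target.

Run the stationary policy of $\mu$ for $\sum_e\phi(e)$ steps. We bound the probability of obtaining exactly these counts, as in Whittle (1955). Sample in advance the successive exits from each state, and fix a spanning tree directed toward $s'$. Suppose that the initial exits from each state have the counts prescribed by $\phi$, and that at each state other than $s'$ the last of them is the tree edge. Then the run uses all these exits and ends at $s'$, by the last-exit rule for Euler trails (van Aardenne-Ehrenfest and de Bruijn, 1951).

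A sample of size $j$ from a distribution $p$ on $X$ has any given feasible empirical distribution $\hat p$ with probability at least $(j+1)^{-|X|}e^{-j\,\mathrm{KL}(\hat p\|p)}$ (Cover and Thomas, 2006). Here $j\le Ct_0$ and $\mathrm{KL}\le C/t_0$ at each state. The attempt thus succeeds with probability at least $t_0^{-C}$.

After a failure, $|z|\le Ct_0$, and the agent approaches again. Each cycle has expected length at most $Ct_0$, so we can take $L(\eta)=t_0^{C}$. □

**Lemma 5.** *Let $n\ge2$. Under any policy, the following holds with probability at least $1-1/n$. Whenever $t<t'\le n$ lie in one sojourn in a component where $I$ is fleeting,*

$$t'-t\le C\big(\sigma_I(x_t)+\sigma_I(x_{t'})+\sqrt{n\log n}\big).$$

*Proof.* Choose $u$ with $u\cdot y\ge1$ for all $y\in D(E,I)$. By (1), there is $h$ such that $t-u\cdot P_Ix_t+h(s_t)$ is a supermartingale with bounded increments until the next crossing. Apply Azuma's inequality and a union bound over $t,t',E$, and $I$. □

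We can now transfer policies between horizons. Steering one set of types disturbs the others, and these disturbances are amplified whenever the leading set changes. The proof arranges for only logarithmically many such changes in each sojourn.

**Theorem 3.** *Consider a regular OAMDP$_{BU}$ with Lipschitz reward, and let $\varepsilon\in(0,1/2)$. Let $K=0$ if the MDP is communicating, and $K=\lceil C\log(1/\varepsilon)\rceil$ otherwise. For all integers $n,N\ge\varepsilon^{-C(K+1)}$ and every policy $\pi$, there is a policy $\pi'$ with*

$$\frac{G_{\pi'}(\tau N)}{N}\ge\frac{G_\pi(\tau n)}{n}-C\varepsilon\qquad\text{for all }\tau\in[0,1].$$

*Proof.* Put

$$\lambda=N/n,\qquad m=\min(n,N),\qquad\delta=\varepsilon/(K+1),\qquad\xi=m^{-1/(2|\Theta|+3)}.$$

Let $p\ge1$ be chosen below. In each component, let $F$ denote $F_\Theta$ for the reward $R/p$. The constants of Section 5 do not depend on $p$. Every requirement below that $m$ be large is met by $m\ge\varepsilon^{-C(K+1)}$.

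*Step 1: The reference run.* The agent privately simulates an $n$-step run of $\pi$, one sojourn at a time, including the choice of the next crossing action. It imitates the sojourn as described below. It then walks to the state of the crossing, takes that action for real, and feeds the outcome into the simulation. The resulting *reference run* $(s_t,x_t)$ has the law of $\pi$.

Call this run *typical* if it has at most $K$ crossings, every sojourn satisfies Lemma 2, and the conclusion of Lemma 5 holds. This has probability at least $1-\varepsilon-2/n$. If the agent sees a violation, it acts arbitrarily.

From now on, condition on a typical reference run. This does not bias the real transitions inside components, since the simulation never uses them. A sojourn in a terminal state needs no imitation.

*Step 2: Stages.* Consider a nonterminal sojourn. For each fleeting set $I$, choose a *critical time* $t_I$ that minimizes $\sigma_I(x_t)$ over the sojourn. By Lemma 5, there is a constant $c_1\in(0,1)$ such that, for large $m$,

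$$\sigma_I(x_t)>c_1|t-t_I|\quad\text{whenever }|t-t_I|\ge\delta n. \tag{6}$$

Let $\rho(t)$ be the distance from $t$ to the nearest critical time, or $n$ if there is none. Let $c_2=c_1/(80W^3)$. Divide the sojourn into *stages*, truncating the last. A stage starting at time $t$ is of one of two kinds:

- If $\rho(t)<\delta n$, it is *idle* and lasts $\lceil2\delta n\rceil$ steps.
- Otherwise it is *active* and lasts $\lceil c_2\rho(t)\rceil$ steps. Its *leading set* $I$ consists of the types whose depth in $\Theta$ at $x_t$ is at most $c_1\rho(t)$.

A leading set has spread at most $c_1\rho(t)$. By (6) it is not fleeting, so it is steerable.

Each critical time causes at most one idle stage. For each $r\ge\delta n$, at most $C$ stages start with $\rho(t)\in[r,2r)$, because these starts are at least $c_2r$ apart and lie in at most $2^{|\Theta|}$ intervals of length $4r$. The whole run therefore has

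$$J\le C(K+1)\log(1/\varepsilon) \tag{7}$$

stages. Cut them further into *blocks* of at most $\lceil\delta n\rceil$ steps. This takes $k\le J+1/\delta\le\varepsilon^{-C}$ blocks.

*Step 3: The nominal run.* Consider a block with task $q$, length $\ell$, and total reward $g$ under $R$. Since $|q|\le3Wn$, typicality and Theorem 2 give

$$F(\lambda q)\ge\lambda g/p-CN\xi.$$

The *nominal run* follows an optimal strategy for $\lambda q$ in each block in turn. It thus passes through $\lambda x_t$ at each block boundary $t$. Its reward in the block, measured by $R$, is at most $\lambda\ell$. Hence, in each block,

$$\mathbb E[\text{nominal reward}]\ge\lambda g-CpN\xi,\qquad\mathbb E[\text{edits}]\le\lambda\ell/p+CN\xi. \tag{8}$$

In an active stage starting at $t$, Lemma 1(d) shows that nominal depths change by at most

$$10W^2\big(k+2W\lambda\lceil c_2\rho(t)\rceil\big)\le c_1\lambda\rho(t)/2$$

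for large $m$. All types outside the leading set therefore keep nominal depth at least $c_1\delta N/2$ throughout the stage.

*Step 4: The real run.* The agent performs each nominal step for real and uses the outcome in both runs. It treats edits as follows:

- At the start of an active stage, and after each edit in it, the agent steers to the nominal configuration. It uses Lemma 4 with the leading set $I$ and $\eta=\varepsilon$.
- After an edit in an idle stage, it only walks to the nominal state.

Call the difference between the real and nominal log-beliefs the *gap*. A nominal step leaves it unchanged. An edit changes it by at most $1$, and a steering or walking step by at most $W$. Since $|1-\lambda|\le N/m$, the initial gap and its change at each crossing are at most $CN/m$.

Let $Y$ be the number of steering and walking steps, plus the norms of the initial gap and of all its changes. Let $Y_j$ be the part accumulated by the end of stage $j$, with $Y_0=0$. Let $e_j$ be the number of edits in that stage, and $L=L(\varepsilon)$.

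The first steering of a stage takes expected time at most $C\|\text{gap}\|+L$. Each later one starts with $\sigma_I(\text{gap})\le3$ and takes expected time at most $CL$. Thus

$$\mathbb EY_j\le C\,\mathbb EY_{j-1}+CL(1+\mathbb Ee_j)+C(K+1)N/m.$$

Crossings after the last stage add at most one more term like the last. The multiplier of $\mathbb EY_{j-1}$ does not depend on $\varepsilon$ or $p$. By (7) and (8),

$$\mathbb EY\le L\,\varepsilon^{-C(K+1)}N(1/p+\xi).$$

Choose $p$ and then the lower bound on $m$ so that

$$\mathbb EY\le\varepsilon c_1\delta N/8\qquad\text{and}\qquad kp\xi\le\varepsilon.$$

As $L\le\varepsilon^{-C}$, both can be taken of the form $\varepsilon^{-C(K+1)}$. By Markov's inequality, $Y\le c_1\delta N/8$ with probability at least $1-\varepsilon$.

*Step 5: Comparing rewards.* Suppose this event holds, and consider a nominal step in an active stage. Types outside $I$ have depth at least $c_1\delta N/4$ in both runs, and $\sigma_I(\text{gap})\le\varepsilon$. The two beliefs then differ in $\ell_1$ by at most

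$$e^\varepsilon-1+4|\Theta|e^{-c_1\delta N/4}\le C\varepsilon.$$

The real reward is therefore at least the nominal reward minus $C\varepsilon$. All other real steps earn at least zero.

A block ending at reference time $t$ is completed by real time $\lambda t+Y+K\le\lambda t+\varepsilon N$. The same bound holds for arrival at a terminal state, after which both runs earn the same constant. In particular, blocks ending by $(\tau-\varepsilon)n$ are completed by $\tau N$. Before reference time $\tau n$, the remaining blocks, the idle stages, and the crossings contain at most $C\varepsilon n$ steps.

Now sum (8) over the active blocks ending by $(\tau-\varepsilon)n$. Its errors total at most $CkpN\xi\le C\varepsilon N$. Failure of the bound on $Y$ loses at most $C\varepsilon N$ in expectation. So the expected real reward before $\tau N$ is at least $\lambda$ times the reference reward before $\tau n$, minus $C\varepsilon N$. Averaging over reference runs proves the theorem. □

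**Theorem 4.** *In a regular OAMDP$_{BU}$ with Lipschitz reward, $v_\infty=\lim v_H$ and $\tilde v_\infty=\lim\tilde v_H$ exist. For $H\ge2$,*

$$|v_H-v_\infty|,\ |\tilde v_H-\tilde v_\infty|\ \le\ \begin{cases}CH^{-c}&\text{if the MDP is communicating,}\\ Ce^{-c\sqrt{\log H}}&\text{in general.}\end{cases}$$

*Proof.* Let $H,H'\ge\varepsilon^{-C(K+1)}$. Theorem 3 with $\tau=1$, applied in both directions, gives $|v_H-v_{H'}|\le C\varepsilon$.

The normalized discounted reward of $\pi$ equals

$$(1-\gamma)H\int_0^\infty e^{-z}\,\frac{G_\pi(zH)}{H}\,dz,$$

and $(1-\gamma)H=1+O(1/H)$. Let $u=1+\log(1/\varepsilon)$. The part of the integral beyond $u$ is $O(\varepsilon u)$. Theorem 3 with $n=\lceil uH\rceil$ and $N=\lceil uH'\rceil$ gives

$$G_{\pi'}(zH')/H'\ge G_\pi(zH)/H-C\varepsilon u\qquad\text{for }z\le u.$$

By symmetry, $|\tilde v_H-\tilde v_{H'}|\le C\varepsilon u$.

Both families are therefore Cauchy. For the rates, take $\varepsilon=H^{-c}$ when $K=0$, and $\varepsilon=e^{-c\sqrt{\log H}}$ otherwise. □

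**Corollary 1.** *For every finite environment and almost every Bayesian observer with positive prior and likelihoods, both long-run values exist for all continuous rewards.*

*Proof.* Regularity does not involve the reward and holds almost everywhere by Theorem 1. A continuous reward is a uniform limit of Lipschitz rewards, and changing $R$ by at most $\varepsilon$ changes every normalized value by at most $\varepsilon$. □

This includes the entropy reward used for dissimulation. It does not include unbounded rewards such as $\log b(\theta)$.

## 7 SOLUTION METHOD

The input lists the edges, the terminal states, and a Lipschitz constant $\kappa$. It also provides oracles that approximate $T$, $\hat{Pr}$, $b_0$, and $R$ to any requested precision. Oracle calls have unit cost. The algorithm is given no other information about the constants above.

**Theorem 5.** *One algorithm does the following for every regular OAMDP$_{BU}$ with Lipschitz reward and every rational $\varepsilon\in(0,1/2)$. It returns numbers $V,\tilde V$ and a horizon $n$ such that $|v_H-V|\le\varepsilon$ and $|\tilde v_H-\tilde V|\le\varepsilon$ for all $H\ge n$, including $H=\infty$. On a fixed instance, it takes time $\varepsilon^{-O(\log(1/\varepsilon))}$, and $\varepsilon^{-O(1)}$ if the MDP is communicating. The implied constants depend on the instance.*

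*Proof.* The algorithm has three parts.

*Classify the ties.* The edges determine the components and the recurrent classes of all deterministic stationary policies. Each $D(E,I)$ is thus the convex hull of finitely many points that can be approximated arbitrarily well. By regularity, increasing the precision eventually certifies a ball about $0$ that lies inside $D(E,I)$ or is disjoint from it. This part does not depend on $\varepsilon$.

*Find the horizon.* Apart from $L$, the constants in Section 6 are computable from these radii, the size of the model, $W$, $\kappa$, and lower bounds on the prior and on the positive transition probabilities. For example, the range of $h$ in (1) within a component is at most $\max|f|$ times the largest expected walking time.

Choose a rational $\varepsilon'$ of order $\varepsilon^2$, small enough that both differences in the proof of Theorem 4 are at most $\varepsilon/2$. Lemma 4 with $\eta=\varepsilon'$ uses density at just one precision $\varepsilon'/C$. For each steerable set, enumerate integer circulations by increasing norm until their images are certified to cover the unit ball at that precision. A grid test succeeds once they cover it at half that precision. This takes time polynomial in $1/\varepsilon$ and gives a bound on $L(\varepsilon')$. The proof of Theorem 3 then yields $n$.

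*Solve one horizon.* The log-belief is determined by the edge counts. Dynamic programming over states and counts approximates $v_n$ within $\varepsilon/2$ in time polynomial in $n/\varepsilon$ for a fixed instance. The same holds for $\tilde v_n$ after truncating at $O(n\log(1/\varepsilon))$ steps. Return these two approximations. The bound on $n$ in Theorem 3 gives the running time. □

## 8 CONCLUSION

We have shown that, for finite models with positive likelihoods and Lipschitz rewards, almost every Bayesian observer gives long-run values that exist and can be computed (Theorems 1, 4, and 5). Although no single policy need work for all long horizons (Proposition 1), a policy for one long horizon can be rescaled to any other (Theorem 3). The argument rests on a feature specific to OAMDPs: evidence adds up and affects the reward, but never the transitions.

Two questions remain open. The first is whether the limits exist for irregular observers, where fluctuations of order $\sqrt H$ and permanently fixed likelihood ratios can matter. The second is how the cost of approximation depends on the instance, since our bounds are not polynomial in its size.

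**References**

Y. Achdou and C. Le Bris. Homogenization of Hamilton-Jacobi equations with defects leading to stratified problems. *arXiv:2412.07280*, 2024.

R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34:157–177, 1976.

A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. *arXiv:2609.01099*, 2026.

A. Assos, Y. Dagan, and N. Rajaraman. Computational intractability of strategizing against online learners. *arXiv:2503.04202*, 2025.

C. L. Baker, R. Saxe, and J. B. Tenenbaum. Action understanding as inverse planning. *Cognition*, 113:329–349, 2009.

D. Burago. Periodic metrics. *Advances in Soviet Mathematics*, 9:205–210, 1992.

K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. *arXiv:2602.06480*, 2026.

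T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. In *Advances in Neural Information Processing Systems*, 2019.

A. D. Dragan, K. C. T. Lee, and S. S. Srinivasa. Legibility and predictability of robot motion. In *Proceedings of HRI*, pages 301–308, 2013.

M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

D. Y. Kleinbock and G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics*, 148:339–360, 1998.

E. Lehrer and S. Sorin. A uniform Tauberian theorem in dynamic programming. *Mathematics of Operations Research*, 17:303–307, 1992.

S. Lepers, V. Thomas, and O. Buffet. Observer-aware probabilistic planning under partial observability. *arXiv:2502.10568*, 2025.

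O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

P. Masters and S. Sardina. Deceptive path-planning. In *Proceedings of IJCAI*, pages 4368–4375, 2017.

S. Miura and S. Zilberstein. A unifying framework for observer-aware planning and its complexity. In *Proceedings of UAI*, PMLR 161:610–620, 2021.

S. Miura, O. Buffet, and S. Zilberstein. Approximation algorithms for observer aware MDPs. In *Proceedings of UAI*, PMLR 244:2573–2586, 2024.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30:1178–1193, 2002.

H. V. Tran and Y. Yu. Optimal convergence rate for periodic homogenization of convex Hamilton-Jacobi equations. *arXiv:2112.06896*, 2021.

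T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

P. Whittle. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B*, 17:235–242, 1955.
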